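# Efficiency under double sampling: a short proof from double robustness

Claude

*Autonomous unpublished manuscript*

**Summary.** Double sampling recovers informatively missing outcomes on a subsample, and thereby identifies causal effects without assuming that outcomes were initially missing at random. Levis et al. (2022) derived the efficient influence function of a mean counterfactual under this design, along with the bias and limiting distribution of the one-step estimator. We give a short, self-contained proof of these results. The doubly robust estimating function, with weights taken from one distribution and regressions from another, is unbiased under both. This gives an exact formula for the increment of the target parameter, from which the influence function follows by continuity. No score is decomposed, no nuisance function is differentiated, and there is no remainder to bound. The same device yields the general theorem for arbitrary coarsening and any pathwise differentiable parameter.

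**Key words:** Causal inference; Double robustness; Double sampling; Influence function; Missing data.

## 1. Introduction

When outcomes may be missing not at random, one remedy is to follow up a subsample of the nonrespondents (Hansen and Hurwitz, 1946; Frangakis and Rubin, 2001). Levis et al. (2022) developed this *double sampling* design for causal inference with electronic health records. Their main results, Theorems 1 and 2, give the nonparametric influence function of a mean counterfactual and show that the associated estimator is multiply robust and efficient.

Several routes to such an influence function are available. Levis et al. (2022) start from the complete data influence function (e.g., Hahn, 1998), factor the likelihood, and match conditional scores term by term. The classical theory projects an inverse-weighted influence function off the tangent space of the sampling mechanism (Robins et al., 1994; Tsiatis, 2006). Chain rules assemble the answer from derivatives of the nuisance functions (Luedtke, 2024; Balkus et al., 2026).

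The shortest route known to us, and the closest to ours, verifies a candidate by showing that its von Mises remainder has derivative zero along submodels (Kennedy, 2022; Kennedy et al., 2023). This calls for a bound on how fast the nuisance functions move. Relatedly, Chen et al. (2026) deduce pathwise differentiability from Neyman orthogonality, given differentiable nuisance paths and a Hellinger Lipschitz condition. Robins and Rotnitzky (2001) and Ying (2024) show that a doubly robust estimating function is orthogonal to the scores of submodels that fix the parameter and one nuisance function.

In this paper we use double robustness at both ends of a path at once. Specifically, let $\phi_t$ be the estimating function with the weights of $P_t$ and the regressions of $P$. It is unbiased under $P_t$ because its weights are correct, and under $P$ because its regressions are correct. The parameter $\tau$ therefore satisfies

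$$\tau(P_t)-\tau(P)=\int\phi_t\,d(P_t-P),$$

and it remains only to divide by $t$ and pass to the limit. Obtaining a derivative from a continuous slope in this way is Carathéodory's idea (see Kuhn, 1991). The theorems and the bias formula are those of Levis et al. (2022); our contribution is the argument. Section 3 proves the two main theorems. Section 4 treats arbitrary coarsening, with proofs in Appendix A.

## 2. The double sampling problem

### 2.1 Setting, notation and terminology

Let $L$ denote confounders, $A$ a treatment with finitely many levels, and $Y$ a real outcome. Let $R$ indicate that $Y$ is initially recorded and $S$ that it is obtained at follow-up, so that $RS=0$. We observe independent copies of

$$O=(L,A,R,S,(R+S)Y)\sim P.$$

Write $\mathbb E$ for expectation under $P$ and $\|\cdot\|$ for the $L_2(P)$ norm. Fix a level $a$, put $D=1(A=a)$, and define the following functions of $L$:

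$$
\begin{aligned}
\pi&=P(D=1\mid L), & \mu_R&=\mathbb E(Y\mid L,D=1,R=1),\\
\gamma&=P(R=1\mid L,D=1), & \mu_S&=\mathbb E(Y\mid L,D=1,S=1),\\
\eta&=P(S=1\mid L,D=1,R=0), & \mu&=\gamma\mu_R+(1-\gamma)\mu_S .
\end{aligned}
$$

We call $w=(\pi,\eta)$ the *weights* and $m=(\mu,\mu_S)$ the *regressions*. A tilde, hat or subscript $t$ marks the same quantity under $\widetilde P$, $\widehat P$ or $P_t$.

### 2.2 Identification

In addition to consistency, no unmeasured confounding and $\pi>0$, the design rests on two assumptions.

**Assumption 1 (Noninformative follow-up).** $S$ and $Y$ are independent given $(L,A,R=0)$.

**Assumption 2 (Positivity of follow-up).** $P(S=1\mid L,A,R=0)\ge\epsilon$ almost surely, for some $\epsilon>0$.

Together these give $\mu_S=\mathbb E(Y\mid L,D=1,R=0)$, and hence $\mu=\mathbb E(Y\mid L,A=a)$. The mean of the counterfactual $Y(a)$, which we take to be integrable, is therefore

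$$\tau(P)=\mathbb E\{\mu(L)\}.$$

Assumption 1 does not restrict $P$, since the unobserved outcomes can always be drawn from the law of $Y$ given $(L,A,S=1)$. The model for $P$ thus imposes only positivity and integrability. Throughout, we fix finite, everywhere-defined versions of the nuisance functions, with weights in $(0,1]$.

### 2.3 Submodels and influence functions

Let $\{P_t:t\ge0\}$ be a submodel through $P_0=P$, with densities $p_t$ relative to a finite measure $\lambda$. It is *regular*, with score $g\in L_2(P)$, if

$$\delta_t:=\frac{\sqrt{p_t}-\sqrt p}{t}\longrightarrow\tfrac12\,g\sqrt p\quad\text{in }L_2(\lambda)\text{ as }t\downarrow0 .$$

This implies $\mathbb Eg=0$ and $\int|p_t-p|\,d\lambda\to0$. The *bounded tilts* $p_t=(1+tg)p$, with $g$ bounded and of mean zero, are regular and stay in the model for small $t$. Their scores are dense in the maximal tangent space $L_2^0(P)$, consisting of all square-integrable functions with mean zero.

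An *influence function*, relative to a class of regular submodels, is a function $\dot\tau\in L_2^0(P)$ such that along each of them

$$\frac{\tau(P_t)-\tau(P)}{t}\longrightarrow\mathbb E(\dot\tau g).\tag{1}$$

If the class contains the bounded tilts, then $\dot\tau$ is unique. The *efficiency bound* is the supremum of the Cramér–Rao bounds $\{\mathbb E(\dot\tau g)\}^2/\mathbb Eg^2$, and it then equals $\mathbb E\dot\tau^2$ by Cauchy–Schwarz and density.

We use one classical fact about means (cf. Bickel et al., 1993; for a uniform version, Fithian and Ting, 2017).

**Lemma 1.** *If $\{P_t\}$ is regular with score $g$, and $(\mathbb E+\mathbb E_t)f_t^2=O(1)$, then $(\mathbb E_t-\mathbb E)f_t/t=\mathbb E(f_tg)+o(1)$.*

*Proof.* Put $s_t=\sqrt{p_t}+\sqrt p$ and $r_t=\delta_t-gp/s_t$, with $0/0=0$. Then

$$(\mathbb E_t-\mathbb E)f_t/t-\mathbb E(f_tg)=\int f_ts_t\,r_t\,d\lambda.\tag{2}$$

By dominated convergence, $gp/s_t\to g\sqrt p/2$ in $L_2(\lambda)$, so $r_t\to0$. Since $f_ts_t$ is bounded in $L_2(\lambda)$, the integral tends to zero. ∎

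## 3. Efficiency from double robustness

### 3.1 The estimating function

Augmented inverse-probability weighting, applied once for treatment and once for follow-up, suggests the function

$$\phi(w,m)=\mu+\frac D\pi\{RY+(1-R)\mu_S-\mu\}+\frac{DS}{\pi\eta}(Y-\mu_S).\tag{3}$$

At the true $(w,m)$, write $\phi=U_0+U_1+U_2$ for this function and its three summands. Both theorems rest on the following calculation.

**Proposition 1.** *If $\phi(\widetilde w,\widetilde m)$ is integrable, then $\mathbb E\phi(\widetilde w,\widetilde m)-\tau(P)$ equals*

$$\mathbb E\left[\Big(1-\frac{\pi}{\widetilde\pi}\Big)(\widetilde\mu-\mu)+(1-\gamma)\frac{\pi}{\widetilde\pi}\Big(1-\frac{\eta}{\widetilde\eta}\Big)(\widetilde\mu_S-\mu_S)\right].\tag{4}$$

*In particular, it vanishes if $\widetilde w=w$ or if $\widetilde m=m$.*

*Proof.* The conditional mean of $\phi(\widetilde w,\widetilde m)$ given $L$ is

$$\widetilde\mu+\frac{\pi}{\widetilde\pi}\{\gamma\mu_R+(1-\gamma)\widetilde\mu_S-\widetilde\mu\}+\frac{\pi(1-\gamma)\eta}{\widetilde\pi\widetilde\eta}(\mu_S-\widetilde\mu_S).$$

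Substituting $\gamma\mu_R=\mu-(1-\gamma)\mu_S$ and subtracting $\mu$ gives the integrand in (4). ∎

### 3.2 The influence function

Since an influence function has finite variance by definition, we take $V=\operatorname{Var}(\phi)$ to be finite. Each $U_j$ is then square integrable, because $U_0=\mathbb E(\phi\mid L)$ and $U_0+U_1=\mathbb E(\phi\mid L,A,R,RY)$.

Some convention on submodels is needed even for an ordinary mean. For example, $(1-t^3)N(0,1)+t^3N(t^{-3},1)$ is regular with score zero, yet has mean one for every $t>0$. Levis et al. (2022) leave the convention implicit. We call a regular submodel *admissible* if, for some constant $K$ and all small $t$,

$$\pi/\pi_t\le K,\qquad \eta/\eta_t\le K,\qquad \mathbb E_t(U_0^2+U_1^2+U_2^2)\le K.\tag{5}$$

Every bounded tilt is admissible, since $1/2\le p_t/p\le3/2$ changes conditional probabilities by a factor of at most three. Thus (5) places no restriction on $P$ and leaves the tangent space maximal. Corollary 1 below extends the result to every other submodel covered by the original derivation.

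**Theorem 1 (Levis et al., 2022).** *The nonparametric influence function of $\tau$ is*

$$\dot\tau(O;P)=\mu-\tau(P)+\frac D\pi\left\{\Big(R+\frac S\eta\Big)Y-\mu+(1-R)\Big(1-\frac S\eta\Big)\mu_S\right\}.$$

*That is, it is the unique element of $L_2^0(P)$ satisfying (1) along all admissible submodels.*

*Proof.* Since $RS=0$, the stated function is $\phi-\tau(P)$, which has mean zero by Proposition 1. Given an admissible submodel, set

$$\phi_t=\phi(w_t,m)=U_0+\frac{\pi}{\pi_t}U_1+\frac{\pi\eta}{\pi_t\eta_t}U_2 .$$

By (5), $|\phi_t|$ is at most a constant times $|U_0|+|U_1|+|U_2|$, and $(\mathbb E+\mathbb E_t)\phi_t^2=O(1)$. The weights of $\phi_t$ are correct under $P_t$ and its regressions are correct under $P$. Proposition 1 and Lemma 1 therefore give

$$\frac{\tau(P_t)-\tau(P)}t=\frac{(\mathbb E_t-\mathbb E)\phi_t}t=\mathbb E(\phi_tg)+o(1).\tag{6}$$

It remains to check that the weights are continuous. For indicators $B$ and $G$, let $b_t=P_t(B=1\mid L,G=1)$. Then

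$$\mathbb E\{G(b_0-b_t)^2\}=(\mathbb E-\mathbb E_t)\{G(b_0-b_t)(B-b_t)\}\le\int|p_t-p|\,d\lambda\to0 .$$

Taking $(B,G)=(D,1)$ and $(S,D(1-R))$ shows that $\pi_t\to\pi$ and $DS\eta_t\to DS\eta$ in $P$-probability. By dominated convergence, the right side of (6) tends to $\mathbb E(\phi g)=\mathbb E(\dot\tau g)$. ∎

### 3.3 The one-step estimator

Let $\widehat P$ be fitted on an independent sample, and let $\mathbb P_n$ denote the average over $O_1,\dots,O_n$. The one-step estimator is

$$\widehat\tau=\tau(\widehat P)+\mathbb P_n\dot\tau(\cdot;\widehat P)=\mathbb P_n\phi(\widehat w,\widehat m).$$

Write $\mathrm{Bias}(\widetilde P;P)$ for expression (4).

**Theorem 2 (Levis et al., 2022).** *If $\|\dot\tau(\cdot;\widehat P)-\dot\tau(\cdot;P)\|=o_P(1)$, then*

$$\widehat\tau-\tau(P)=O_P\big(n^{-1/2}+|\mathrm{Bias}(\widehat P;P)|\big).$$

*If also $\mathrm{Bias}(\widehat P;P)=o_P(n^{-1/2})$, then $\sqrt n\{\widehat\tau-\tau(P)\}\to N(0,V)$ in distribution, and $V$ is the nonparametric efficiency bound.*

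*Proof.* We use the usual sample-splitting argument (Schick, 1986; Chernozhukov et al., 2018). Put $e=\dot\tau(\cdot;\widehat P)-\dot\tau(\cdot;P)$ and condition on the training sample, so that $e$ differs from $\phi(\widehat w,\widehat m)-\phi$ by a constant. With probability tending to one, $\|e\|<\infty$, and then Proposition 1 gives

$$\widehat\tau-\tau(P)=\mathbb P_n\dot\tau(\cdot;P)+\mathrm{Bias}(\widehat P;P)+(\mathbb P_n-\mathbb E)e .$$

By Chebyshev's inequality, the conditional probability that $\sqrt n\,|(\mathbb P_n-\mathbb E)e|>c$ is at most $\min(1,\|e\|^2/c^2)$. The expectation of this bound tends to zero, so the last term is $o_P(n^{-1/2})$. The central limit theorem for the first term gives both asymptotic claims. By Theorem 1, $V$ is the efficiency bound. ∎

## 4. Extension to arbitrary coarsening

Now let $X$ be arbitrary complete data, $W$ the initially observed data, and $\Delta$ the indicator that $X$ is eventually seen. The observation $O\sim P$ determines $W$, $\Delta$ and, when $\Delta=1$, $X$. Put

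$$\rho=P(\Delta=1\mid W),\qquad \nu_f=\mathbb E\{f(X)\mid W,\Delta=1\}.$$

When $\rho>0$, define a law $Q=Q(P)$ for $X$ by $\mathbb E_Qf=\mathbb E\nu_f=\mathbb E(\Delta f/\rho)$. This is the complete data law if $\Delta$ is independent of $X$ given $W$. Conditioning on $W$ gives the counterpart of Proposition 1:

$$\mathbb E\left\{\widetilde\nu+\frac{\Delta}{\widetilde\rho}(f-\widetilde\nu)\right\}-\mathbb E_Qf=\mathbb E\left\{\Big(1-\frac\rho{\widetilde\rho}\Big)(\widetilde\nu-\nu_f)\right\},\tag{7}$$

for any functions $\widetilde\nu$ and $\widetilde\rho>0$ of $W$ for which the expectations on the left are finite.

Assume that $\rho\ge\epsilon>0$, and define

$$Tf=\nu_f+\frac\Delta\rho(f-\nu_f).$$

The two summands are orthogonal, so

$$\mathbb E(Tf)^2=\mathbb E\nu_f^2+\mathbb E\{\operatorname{Var}(f\mid W,\Delta=1)/\rho\}\le\mathbb E_Qf^2/\epsilon .$$

Thus $T:L_2(Q)\to L_2(P)$ is bounded and has an adjoint $T^*$. By (7), $T$ preserves means.

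**Theorem 3.** *Let $\{P_t\}$ be any regular submodel with score $g$ and $\rho_t>0$. Then $Q_t=Q(P_t)$ is regular with score $T^*g$. Consequently, if a parameter $\chi$ has influence function $\dot\chi$ along $\{Q_t\}$, then $P\mapsto\chi(Q(P))$ has influence function $T\dot\chi$ along $\{P_t\}$.*

This contains Proposition A.2 of Levis et al. (2022). In their notation, take $W=(C,\sigma_C(X))$ and let $\Delta$ indicate that $C=\infty$ or $S=1$. Their proof asserts that the induced submodel is regular. In Appendix A, its regularity and its score both follow from (7).

Their general bias formula (Proposition A.4) is (7) with $f=\dot\chi(\cdot;\widetilde Q)$: the bias of the one-step estimator is the complete data bias $\mathbb E_Qf+\chi(\widetilde Q)-\chi(Q)$ plus the right side of (7). With this bias, the proof of Theorem 2 applies unchanged. Applying it to each of a fixed number of equal folds and averaging gives the cross-fitted version (their Theorem A.1).

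Returning to the causal problem, let $Q$ be the law of $(L,A,Y)$, and put

$$\chi_a(Q)=\mathbb E_Q\{\mathbb E_Q(Y\mid L,A=a)\},\qquad \dot\chi_a=\mu-\tau(P)+\frac D\pi(Y-\mu).$$

**Corollary 1.** *The function $\dot\tau$ of Theorem 1 satisfies (1) along a regular submodel, admissible or not, in each of the following cases:*

*(i) $\dot\chi_a$ is an influence function of $\chi_a$ along $\{Q_t\}$;*

*(ii) $\pi$ is bounded away from zero under $P$, and the second moment of $Y(a)$ stays bounded along the submodel.*

Case (i) is the premise from which Levis et al. (2022) derive Theorem 1. Case (ii) includes every regular submodel when outcomes are bounded and $\pi$ is bounded away from zero.

## 5. Discussion

The original proof obtains the influence function and the bias by separate calculations, each building on a complete data result. Here one conditional expectation, Proposition 1, gives both. Compared with the remainder method, the gain is that (6) starts from an exact identity. The regressions under $P_t$ never have to be studied, and the weights need only converge in probability, at no particular rate.

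The argument verifies a candidate, so a doubly robust estimating function must be in hand. Theorem 3 shows that the parameter itself need not admit one, as it is enough that the means $\mathbb E_Qf$ do. We have considered only the nonparametric model. In a restricted model, such as the missing at random model also studied by Levis et al. (2022), efficiency further requires that the influence function lie in the tangent space.

## Appendix A. Proofs for arbitrary coarsening

### A.1 A converse to Lemma 1

Regularity can be recognized from means alone. The next result is in the spirit of the linear characterizations of Hellinger differentiability in Pfanzagl (1985).

**Lemma A.1.** *Let $\{P_t\}$ be a dominated family and $g\in L_2(P)$. Suppose that the conclusion of Lemma 1 holds whenever $(\mathbb E+\mathbb E_t)f_t^2\le2$ and $|f_t|\le2/t$. Then $\{P_t\}$ is regular with score $g$.*

*Proof.* Taking $f_t=\operatorname{sign}(p_t-p)$ gives $\int|p_t-p|\,d\lambda\to0$. Hence $gp/s_t\to g\sqrt p/2$ as in Lemma 1, and it suffices to show that $r_t\to0$ in $L_2(\lambda)$.

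Define $\bar r_t$ as $r_t$ with $g$ replaced by $g\,1(|g|\le1/t)$, and let $c_t$ be its $L_2(\lambda)$ norm. Then $\bar r_t-r_t\to0$ in $L_2(\lambda)$, and $|\bar r_t|\le2s_t/t$. Since $p+p_t\le s_t^2$, the function $f_t=\bar r_t/\{s_t(1+c_t)\}$ satisfies both bounds in the hypothesis. By the algebraic identity (2),

$$o(1)=\int f_ts_tr_t\,d\lambda=\frac{c_t^2}{1+c_t}+o(1).$$

Thus $c_t\to0$. ∎

### A.2 Proof of Theorem 3

The laws $Q_t$ are dominated by the image under $X$ of $\lambda$ restricted to $\{\Delta=1\}$. We verify the hypothesis of Lemma A.1 for them. Let $(\mathbb E_Q+\mathbb E_{Q_t})f_t^2\le2$ and $|f_t|\le2/t$. This time, take the regression from $P_t$ and the weight from $P$:

$$\nu_t=\mathbb E_t\{f_t(X)\mid W,\Delta=1\},\qquad k_t=\nu_t+\frac\Delta\rho(f_t-\nu_t).$$

Choose versions with $|\nu_t|\le2/t$ and $\epsilon\le\rho\le1$ everywhere, so that $|k_t|\le(|\nu_t|+\Delta|f_t|)/\epsilon$.

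By the definitions of $Q$ and $Q_t$, we have $(\mathbb E+\mathbb E_t)\Delta f_t^2\le2$. Jensen's inequality gives $\mathbb E_t\nu_t^2\le2$. Writing $\sqrt p=\sqrt{p_t}-t\delta_t$, we also obtain

$$\|\nu_t\|\le(\mathbb E_t\nu_t^2)^{1/2}+2\|\delta_t\|_{L_2(\lambda)}=O(1).$$

Lemma 1 therefore applies to $k_t$. Using (7) under both $P_t$ and $P$,

$$\frac{(\mathbb E_{Q_t}-\mathbb E_Q)f_t}{t}=\frac{(\mathbb E_t-\mathbb E)k_t}{t}=\mathbb E(k_tg)+o(1).\tag{8}$$

Now $k_t-Tf_t=(1-\Delta/\rho)d_t$, where $d_t=\nu_t-\nu_{f_t}$ is a function of $W$ with $\|d_t\|=O(1)$. For bounded $b(W)$, Lemma 1 gives

$$\mathbb E(b\rho d_t)=(\mathbb E-\mathbb E_t)\{b\Delta(\nu_t-f_t)\}=O(t).$$

By density, $\mathbb E(b\rho d_t)\to0$ for every square-integrable $b(W)$. The choice $b=\mathbb E\{g(1-\Delta/\rho)\mid W\}/\rho$ shows that $\mathbb E\{(k_t-Tf_t)g\}\to0$. The right side of (8) is thus

$$\mathbb E(g\,Tf_t)+o(1)=\mathbb E_Q(f_t\,T^*g)+o(1),$$

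and Lemma A.1 proves the first assertion. The second is the usual adjoint relation (van der Vaart, 1991):

$$\frac{\chi(Q_t)-\chi(Q)}t\longrightarrow\mathbb E_Q(\dot\chi\,T^*g)=\mathbb E(g\,T\dot\chi).\qquad∎$$

### A.3 Proof of Corollary 1

Apply Theorem 3 with $X=(L,A,Y)$, $W=(L,A,R,RY)$ and $\Delta=R+S$. For $f=\dot\chi_a$, we have $\nu_f=U_0+U_1-\tau(P)$ and $\Delta(f-\nu_f)/\rho=U_2$. Hence $T\dot\chi_a=\dot\tau$, which proves (i).

For (ii), the path $\{Q_t\}$ is regular with score $h=T^*g$. Apply Theorem 3 to this path, now with $(X,W,\Delta)=(Y,L,D)$, and call the resulting operator $T_a$. It follows that the laws of $Y(a)$ form a regular path with score $T_a^*h$. Their second moments are bounded, so Lemma 1 with $f_t(y)=y$ shows that their mean $\chi_a(Q_t)$ has derivative $\mathbb E_Q(h\,T_aY)$. Since $T_aY=\dot\chi_a+\tau(P)$ and $\mathbb E_Qh=0$, case (i) applies. ∎
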